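# When Can Ranks Stand In for Scores?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical scores often come on an unreliable scale, and a common remedy is to keep only their ranks. Existing guarantees for this step concern particular models or particular algorithms. We determine its cost for all learning tasks at once, over nonparametric classes of distributions. First, a calibrated sample carries at most $J$ nats of information beyond its ranks, where $J$ is a weighted Fisher information that does not depend on the sample size. Second, for densities that are bounded below and Hölder of order $s\le1$, simulating $n$ calibrated samples takes $\Theta(n^{1/s})$ ranked samples. For Lipschitz densities, every task therefore has the same sample complexity from ranks as from scores, up to a constant factor and a fixed loss in confidence. Third, when the scale is slightly uncertain, even this factor disappears: ranks are asymptotically sufficient for $s=1$. They are not sufficient for any $s<1$.

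## 1 Introduction

Reviewers, sensors and reward models all report numbers whose order is more trustworthy than their size. Many learning methods therefore begin by replacing each feature with its rank in the sample. This is done in graphical modelling [13], in estimating mutual information [17], and in estimating copula densities [1]. This paper asks what the replacement costs.

We consider items drawn independently from a population, each scored on $m$ criteria and possibly carrying a label. A learner with *scores* sees the numbers. A learner with *ranks* sees the labels and, for each criterion, the order of the items. We call the scores *calibrated* if each is the population percentile of the item.

The loss could plausibly be large. A rank among $n$ items locates a percentile only to within about $n^{-1/2}$. These errors are shared between items, so they do not average out, and the normalized ranks are not an independent sample.

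In several parametric problems, however, nothing is lost if the scale is unknown. Le Cam and Yang [12] asked when a reduction of the data preserves information. Bickel and Ritov [4] showed that ranks do so in transformation models. Hoff, Niu and Wellner [11] and Segers, van den Akker and Werker [18] showed the same for Gaussian copulas, and [11] records that general copula models were unresolved. These works concern a finite-dimensional parameter at the rate $n^{-1/2}$. We ask the question for the whole experiment, with no parametric model and an arbitrary task. To our knowledge, this form of it had not been answered for any smoothness class.

Our approach is to *simulate* scores from ranks in total variation, so that any algorithm can be run unchanged on the output. Section 2 bounds the information that ranking discards. Section 3 gives matching upper and lower bounds on the number of ranked items needed to simulate $n$ calibrated ones. Section 4 determines when $n$ ranked items are as good as $n$ scored items on an uncertain scale. In both problems the dividing line is Lipschitz smoothness.

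## 2 A First Comparison of Scores and Ranks

An item is a pair $(X,U)$. The label $X$ takes values in a standard Borel space with a $\sigma$-finite measure $\mu$, and may be absent. The scores $U$ lie in $(0,1)^m$. A *score law* $P$ has a density $c(x,u)$ with respect to $\mu\otimes\text{Lebesgue}$ under which every $U_j$ is uniform. Without labels, $c$ is a copula density. For $n$ independent items, the two kinds of data are
$$S_n=(X_i,U_i)_{i\le n},\tag{Scores}$$
$$R_n=\big(X_i,\ (\text{rank of }U_{ij}\text{ among }U_{1j},\dots,U_{nj})_{j\le m}\big)_{i\le n}.\tag{Ranks}$$
Strictly increasing changes of scale leave $R_n$ unchanged. Guarantees for $R_n$ thus apply to raw scores with arbitrary continuous margins.

Suppose that for almost every $x$, the function $\sqrt{c(x,\cdot)}$ has locally square-integrable weak derivatives on the open cube. Put $g_j=2\,\partial_j\sqrt c/\sqrt c=\partial_j\log c$ on $\{c>0\}$, and define
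$$J(P)=\sum_{j=1}^m\mathbb E\big[U_j(1-U_j)\,g_j(X,U)^2\big].$$
Otherwise set $J(P)=\infty$.

To turn ranks back into numbers we use the randomization of Bell and Doksum [3], which we call *re-scoring*. For each criterion, draw fresh independent uniform variables, sort them, and assign them to the items in the observed order. This needs no knowledge of $P$. *How far is the result from a real sample?*

**Theorem 1.** *Let $Q_n$ be the law of the re-scored sample. For every score law $P$ and every $n$,*
$$D_{\rm KL}(P^n\,\|\,Q_n)\le J(P).$$
*Consequently, if $P=P_\theta$ for a random parameter $\theta$ with any prior, then $I(\theta;S_n\mid R_n)\le\mathbb E\,J(P_\theta)$.*

Ranking discards $nm$ real numbers, but the information they hold stays bounded as $n$ grows. A bounded divergence need not be small, however. The next two sections give two ways to make it so.

## 3 General Bounds and Smoothness Considerations

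Fix $M\ge n$, and suppose that $N=n+m(M-n)\le mM$ items have been ranked. Call the first $n$ items *targets*, and split the rest into $m$ groups of $M-n$ *anchors*. For criterion $j$, re-score the targets together with the $j$th group of anchors. Output only the targets. This simulator runs in nearly linear time. Write $Q_{n,M}$ for the law of its output.

To cover rough densities, extend $c$ to be even and $2$-periodic in each $u_j$, and set
$$\omega(\delta)^2=\sup_{\|t\|_\infty\le\delta}\ 2^{-m}\int\!\!\int_{[-1,1]^m}\Big(\sqrt{c(x,u+t)}-\sqrt{c(x,u)}\Big)^2du\,d\mu(x).$$

For a class $\mathcal P$, let $N^*(n,\mathcal P)$ be the least $N$ for which some randomized map of $R_N$ has output within total variation $1/4$ of $P^n$, for every $P\in\mathcal P$. We consider two classes without labels, with $m\ge2$:

- $\mathcal F(A)$ consists of the score laws with $J(P)\le A$.
- $\mathcal H(s)$, for $0<s\le1$, consists of the score laws with $c\ge1/2$ and $|c(u)-c(u')|\le\|u-u'\|_\infty^s$.

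We have not optimized the numerical constants below.

**Theorem 2.A (Any density).** *For every score law $P$ and all $M\ge n$,*
$$\mathrm{TV}(P^n,Q_{n,M})\le\min\Big\{\sqrt{nJ(P)/M},\ \ 9\sqrt{mn}\;\omega(M^{-1/2})\Big\}.$$

**Theorem 2.B (Finite information).** *For $A\ge1$ and $n\ge2^{22}$,*
$$2^{-25}\,nA\ \le\ N^*(n,\mathcal F(A))\ \le\ m\lceil16nA\rceil .$$

**Theorem 2.C (Hölder densities).** *For $0<s\le1$ and $n\ge2^{22}$,*
$$2^{-10}\,(2^{-16}n)^{1/s}\ \le\ N^*(n,\mathcal H(s))\ \le\ m\big\lceil(1296\,mn)^{1/s}\big\rceil .$$

**Proof Sketch. Lower bound:** Place a small oscillation of width $\delta$ in the density, and shift it by half a period. Scores detect the shift once $n\delta^{2s}$ is large. The shift is within Hellinger distance $O(\delta)$ of a change of scale, so ranks detect it only when $N\delta^2\gtrsim1$.

**Upper bound:** Re-scoring averages the likelihood over all score arrays with the given ranks. These arrays form a product of simplices, each of which is an image of a sphere of dimension $2M+1$. The logarithmic Sobolev inequality bounds the entropy lost in the averaging by $1/M$ times a sum over $n^2$ pairs of targets. Uniform margins force every off-diagonal term to have mean zero, which leaves $n$ terms. Full proofs are in Appendix B. ∎

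Earlier nonparametric analyses control the rank step for one method at a time. Autin, Le Pennec and Tribouley [1] do so for wavelet estimators of the copula density. Pál, Póczos and Szepesvári [17] do so for a nearest-neighbour estimator of Rényi information, at the price of an extra term in the rate. Theorem 2 requires no stability of the algorithm. If an algorithm succeeds with probability $1-\beta$ on $P^n$, it succeeds with probability at least $1-\beta-\varepsilon$ on any simulation with error $\varepsilon$.

Three examples show the resulting cost for fixed $\varepsilon$.

1. **Lipschitz densities bounded below.** Here $J=O(m)$, so $N=O(m^2n/\varepsilon^2)$ ranked items suffice. This also covers smoother densities. Since ranks are a function of scores, in fixed dimension the two kinds of data have the same polynomial minimax rates in probability. This holds for density estimation, estimation of mutual information, conditional independence testing and every other task defined by $P$.

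2. **Unbounded copula densities.** Suppose that $\mathbb E[g_j^2\mid U_j=u]\le A/(u(1-u))^2$ for all $j$, with $A\ge1$. Every nondegenerate Gaussian copula satisfies this for some $A$ [18, (2.10)]. Although $J$ can be infinite, $N=O\big(Am^2n\,\varepsilon^{-2}\log(2mn/\varepsilon)\big)$ suffices (see Appendix B).

3. **Densities with jumps.** A density that is piecewise constant on finitely many boxes has $\omega(\delta)=O(\sqrt\delta)$, so $N=O(n^2)$ suffices.

## 4 Learning when the Scale is Uncertain

So far the learner with scores has known the scale exactly. We now give the margins a random histogram prior. Fix integers $K\ge2$ and $r\ge1$. Independently for each $j$, let $f_j$ be a density that is constant on $K$ equal bins of $(0,1)$, with bin probabilities drawn from $\mathrm{Dirichlet}(r,\dots,r)$. Let $F_j$ be its distribution function. The learner does not see the $F_j$, and observes
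$$(X_i,V_i)_{i\le n},\qquad V_{ij}=F_j^{-1}(U_{ij}).\tag{Uncertain scale}$$
Write $\mathsf D_P$ for the law of these data, averaged over the margins. The distortion can be very mild, since
$$\mathbb E\int_0^1(f_j-1)^2=\frac{K-1}{Kr+1}\le\frac1r.\tag{1}$$

The simulator now uses no extra items. It re-scores $R_n$ and applies a fresh distortion drawn from the same prior. Write $\mathsf D'_P$ for the law of its output, and put
$$J_K(P)=\sum_j\mathbb E\Big[\min\Big\{U_j(1-U_j),\frac1{2K}\Big\}\,g_j^2\Big].$$

**Theorem 3.A (Sufficiency).** *If $J(P)<\infty$, then*
$$\mathrm{TV}(\mathsf D_P,\mathsf D'_P)\le\sqrt{J_K(P)}+\sqrt{Kr\,J(P)/n}.$$
*If $K\to\infty$ and $Kr=o(n)$, this tends to zero for each such $P$, and uniformly over $\mathcal H(1)$.*

**Theorem 3.B (Insufficiency).** *Fix $0<s<1$ and $m\ge2$. Let $K=n^{o(1)}$, and let $r$ be arbitrary. For any sequence of randomized maps of $R_n$, with output laws $\mathsf E_P$,*
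$$\sup_{P\in\mathcal H(s)}\mathrm{TV}(\mathsf D_P,\mathsf E_P)\to1 .$$

Ranks are a function of the distorted scores. So for $K\to\infty$ with $K=n^{o(1)}$ and $Kr=o(n)$, the two experiments are asymptotically equivalent over $\mathcal H(s)$, in Le Cam's sense, exactly when $s=1$. The positive half also has a form that involves no prior.

**Corollary 4.** *Let $8\le\rho\le n$, and let $\ell(\cdot,P)$ be any loss with values in $[0,1]$. For every procedure $T$ that uses $n$ score vectors, there is a procedure $T'$ that uses only their ranks such that, for all $P\in\mathcal H(1)$,*
$$\mathbb E_P\,\ell(T',P)\le\sup_F\ \mathbb E_{P,F}\,\ell(T,P)+4m\rho^{-1/6}.$$
*The supremum is over margins whose densities satisfy $\sum_j\int(f_j-1)^2\le\rho/n$.*

Thus any uncertainty about the scale of larger order than $n^{-1/2}$ removes the entire advantage of scores.

**Proof Sketch.** By a localized version of Theorem 1, the positions of the scores inside their bins carry little information. By a transportation inequality on the sphere, the bin counts are nearly independent of the ranks. For the negative result we encode polynomially many bits in fine shifts. The ranks miss all of them, while a distortion with $K$ bins can hide only $O(K\log n)$ of them. ∎

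The efficiency results in [4, 10, 11, 18] are local in a finite-dimensional parameter. Theorem 3.A is uniform over an infinite-dimensional class and covers every bounded loss. In form it is closer to the equivalence of density estimation and white noise [15], which also fails below a smoothness threshold [5]. Binning is a familiar step in that theory [7]. Ramsey-type arguments also reduce algorithms to order-based ones [9, 14], but they need an enormous range of possible scales. Corollary 4 needs only a shrinking neighbourhood of one scale.

## 5 Conclusion

For Lipschitz densities bounded below, ranking costs at most a constant factor in sample size when the scale is known. It costs asymptotically nothing when the scale is slightly uncertain. Both statements fail for every smaller Hölder exponent.

Two questions remain. Our bounds on $N^*$ are sharp in $n$ and $A$, but we have not determined their dependence on $m$. Also, Theorem 3.A assumes $J<\infty$, which excludes correlated Gaussian copulas. For those we prove only the bound in the second example, and we do not know whether its logarithm is needed.

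---

Appendix A states the published tools that we use. Appendix B contains the proofs.

## A Standard Technical Results

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Then $H$ is a metric, $\mathrm{TV}\le H$, and $H^2\le D_{\rm KL}$. Both $H^2$ and $D_{\rm KL}$ are jointly convex and do not increase under randomized maps. Also, $H^2$ is subadditive over product measures.

For $L\ge0$, write $\mathrm{Ent}(L)=\mathbb E[L\log L]-\mathbb EL\log\mathbb EL$. Under a product probability measure, $\mathrm{Ent}(L)$ is at most the sum of the expected entropies in the separate factors [6, Chapter 4]. This is called tensorization.

**Lemma 5 (Bakry–Émery, see [2]; Otto–Villani [16]).** *Let $\pi$ be normalized volume on a compact connected Riemannian manifold with Ricci curvature at least $\kappa>0$. For every $F\in W^{1,2}$ and every probability measure $\nu$,*
$$\mathrm{Ent}_\pi(F^2)\le\frac2\kappa\int|\nabla F|^2d\pi,\qquad W_2^2(\nu,\pi)\le\frac2\kappa D_{\rm KL}(\nu\|\pi),$$
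*where $W_2$ is the quadratic Wasserstein distance for the geodesic metric.*

The unit sphere of $\mathbb C^{k+1}$ has $\kappa=2k$, as does any product of copies of it. If $z$ is uniform on this sphere, then $(|z_1|^2,\dots,|z_{k+1}|^2)$ is uniform on the simplex. This is the law of the spacings of $k$ independent uniform points in $(0,1)$.

## B Proofs

Lemma 6 gives the upper bounds and Lemma 7 gives the lower bounds. Both are proved at the end.

For Lemma 6, start from $S_n\sim P^n$ and add $M-n\ge0$ independent uniform anchors to each criterion. For each $j$, fix a partition $\mathcal C_j$ of $(0,1)$ into finitely many intervals, called cells. Within each cell, replace the points by the same number of fresh uniform points of that cell, keeping their order. Let $Q$ be the resulting law of the $n$ items.

**Lemma 6.** *If $J(P)<\infty$, then*
$$D_{\rm KL}(P^n\|Q)\le\frac nM\sum_{j=1}^m\ \sum_{(a,b)\in\mathcal C_j}\mathbb E\Big[\frac{(U_j-a)(b-U_j)}{b-a}\,g_j^2\,\mathbf 1\{a<U_j<b\}\Big].$$

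For Lemma 7, fix integers $B,k\ge1$ and $0<\alpha\le1/2$, and put $\delta=1/(8Bk)$. For $1\le b\le B$, let $t_b=(b-1)/B+2k\delta$ and
$$\phi_b(t)=\sin\big(\pi(t-t_b)/\delta\big)\,\mathbf 1\{t_b\le t\le t_b+2k\delta\}.$$
For $\sigma\in\{0,1\}^B$, let $P_\sigma$ have density
$$c_\sigma(u)=1+\alpha\cos(2\pi u_2)\sum_b\phi_b(u_1-\sigma_b\delta).$$
Define the statistics $Z_b=\sum_{i\le n}\phi_b(U_{i1})\cos(2\pi U_{i2})$.

**Lemma 7.** *For every $\sigma$:*

*(a) $P_\sigma$ is a score law with $J(P_\sigma)\le8\alpha^2/\delta^2$. It belongs to $\mathcal H(s)$ if $4\alpha\le\delta^s$.*

*(b) The laws of $R_N$ under $P_\sigma$ and $P_0$ are within total variation $\sqrt N/(2k)$.*

*(c) Under $P_\sigma^n$, with probability at least $1-512B^2/(n\alpha^2)$, we have $(-1)^{\sigma_b}Z_b\ge n\alpha/(64B)$ for all $b$.*

### Proof of Theorem 1

Apply Lemma 6 with $M=n$ and the single cell $(0,1)$. For the second claim, note that $R_n$ has the same law under $P^n$ and $Q_n$. Hence
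$$D_{\rm KL}(P^n\|Q_n)=\mathbb E\,D_{\rm KL}\big(P^n(\cdot\mid R_n)\,\|\,Q_n(\cdot\mid R_n)\big).\tag{2}$$
The kernel $Q_n(\cdot\mid R_n)$ does not depend on $\theta$. Conditional mutual information is the minimum of the average divergence over all such kernels, so the claim follows. ∎

### Proof of Theorem 2.A

Different criteria take their anchors from different items. The anchors are therefore independent uniforms under every score law. Lemma 6 with one cell gives $H^2(P^n,Q_{n,M})\le nJ(P)/M$, which is the first bound.

For the same reason, $Q_{n,M}$ is the image of $P^n$ under a randomized map that does not depend on $P$. For any score law $\tilde P$, the triangle inequality then gives
$$H(P^n,Q_{n,M})\le2\sqrt n\,H(P,\tilde P)+\sqrt{nJ(\tilde P)/M}.\tag{3}$$

Let $\delta=M^{-1/2}$ and $w(t)=\prod_j\delta^{-1}\cos^2\!\big(\pi t_j/(2\delta)\big)\mathbf 1\{|t_j|\le\delta\}$. This is a $C^1$ probability density with $\int(\partial_jw)^2/w=\pi^2/\delta^2$. Put $c_t(x,u)=c(x,u-t)$ and $\tilde c=\int c_t\,w(t)\,dt$. The function $\tilde c$ is even and $2$-periodic in each coordinate and has uniform margins, so it defines a score law $\tilde P$.

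Convexity gives $H(P,\tilde P)\le\omega(\delta)$. Since $\int\partial_jw=0$, we have $\partial_j\tilde c=\int(c_t-\tilde c)\,\partial_jw(t)\,dt$. By Cauchy–Schwarz,
$$(\partial_j\tilde c)^2\le\int\frac{(\partial_jw)^2}{w}\big(\sqrt{c_t}-\sqrt{\tilde c}\big)^2dt\cdot\int w\,\big(\sqrt{c_t}+\sqrt{\tilde c}\big)^2dt .$$
The last factor is at most $4\tilde c$. In the norm defining $\omega$, we have $\|\sqrt{c_t}-\sqrt{\tilde c}\|\le2\omega(\delta)$ on the support of $w$. Thus $\int(\partial_j\tilde c)^2/\tilde c\le16\pi^2\omega(\delta)^2/\delta^2$. Weak differentiability of $\sqrt{\tilde c}$ follows by letting $\eta\downarrow0$ in $\sqrt{\tilde c+\eta}$.

Since $u(1-u)\le1/4$, we get $J(\tilde P)\le4\pi^2mM\omega(\delta)^2$. The right side of (3) is then at most $(2+2\pi\sqrt m)\sqrt n\,\omega(\delta)\le9\sqrt{mn}\,\omega(\delta)$. ∎

### Proof of Theorems 2.B and 2.C

**Lower bounds:** Use Lemma 7 with $B=1$ and $\alpha=64/\sqrt n$. By (c), the sign of $Z_1$ identifies $\sigma$ with probability at least $7/8$. Hence $\mathrm{TV}(P_0^n,P_1^n)\ge3/4$.

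If a simulator has error at most $1/4$ under both laws, then the two laws of $R_N$ are at least $1/4$ apart. By (b), this forces $N\ge k^2/4$.

By (a), both laws lie in $\mathcal F(A)$ for $k=\lfloor(2^{-21}nA)^{1/2}\rfloor$. Both lie in $\mathcal H(s)$ for $k=\lfloor(\sqrt n/256)^{1/s}/8\rfloor$. In each case $k\ge1$, because $n\ge2^{22}$. The inequality $\lfloor y\rfloor\ge y/2$ for $y\ge1$ gives the stated bounds.

**Upper bounds:** Apply Theorem 2.A and recall that $N\le mM$. For $\mathcal F(A)$, take $M=\lceil16nA\rceil$. For $\mathcal H(s)$, reflection preserves the Hölder condition, so $c\ge1/2$ gives $\omega(\delta)\le\delta^s$. Take $M=\lceil(1296mn)^{1/s}\rceil$. ∎

### Proof of the bound in the second example

Let $\eta=\varepsilon^2/(128mn)$. Define $\vartheta(u)$ as a function of $\min(u,1-u)$: it is $0$ below $\eta$, equals $\pi/2$ above $2\eta$, and is linear in between. Put $\chi=\sin^2\vartheta$.

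For each $j$ in turn, keep $U_j$ with probability $\chi(U_j)$, and otherwise redraw it from the density proportional to $1-\chi$. Margins remain uniform. The resulting law $\tilde P$ satisfies $H^2(P,\tilde P)\le2\,\mathrm{TV}(P,\tilde P)\le8m\eta$.

Let $\iota_j(u)=\mathbb E[g_j^2\mid U_j=u]$. The map $(p,p')\mapsto p'^2/p$ is convex and homogeneous, and hence subadditive. So the operations on the other coordinates do not increase $\iota_j$.

The operation on coordinate $j$ replaces $c$ by $\chi(u_j)c+(1-\chi(u_j))\bar c$, where $\bar c$ is a density that does not depend on $u_j$. By subadditivity and identity (5) below, the new value of $\iota_j$ is at most
$$\chi\iota_j+\frac{\chi'^2}{\chi}+\frac{\chi'^2}{1-\chi}=\chi\iota_j+4\vartheta'^2 .$$
Integrating against $u(1-u)$ gives $J(\tilde P)\le m\big(2A\log(1/\eta)+3\pi^2\big)$. Take $M$ to be $4n/\varepsilon^2$ times this bound, rounded up. Each term of (3) is then at most $\varepsilon/2$. ∎

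### Proof of Theorem 3.A

Generate $F_j$ as follows. Draw $Kr-1$ auxiliary uniform points, and let the knot $F_j(l/K)$ be the $(lr)$th smallest, for $1\le l<K$. The gaps between knots have the required Dirichlet law. The knots divide $(0,1)$ into $K$ cells, which $F_j^{-1}$ maps affinely onto the bins.

Let $Y_{jl}$ be the number of $V_{1j},\dots,V_{nj}$ in bin $l$. Let $\Lambda$ be the randomized map that takes $(R_n,Y)$, draws $Y_{jl}$ uniform points in bin $l$ for criterion $j$, and assigns them in the order given by $R_n$. Write $\mathsf D''_P$ for the law of $\Lambda(R_n,Y)$.

**Positions within bins.** Condition on the knots, and apply Lemma 6 with these cells and $M=n$. Then apply the maps $F_j^{-1}$ and average over the knots. This gives
$$D_{\rm KL}(\mathsf D_P\|\mathsf D''_P)\le\sum_j\mathbb E[v(U_j)g_j^2],\qquad v(u)=\mathbb E\,\frac{(u-a)(b-u)}{b-a},$$
where $(a,b)$ is the random cell containing $u$.

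The fraction equals $\big(\frac1{u-a}+\frac1{b-u}\big)^{-1}$, so it is at most $u(1-u)$. It is also at most $(b-a)/4$. Among any $r$ consecutive auxiliary points, one is a knot. Viewing $(0,1)$ as a circle, $b-u$ is therefore at most the distance from $u$ to the $r$th auxiliary point on its right. That distance has mean $r/(Kr)=1/K$. The same bound holds for $u-a$, so $v(u)\le1/(2K)$. Hence
$$H^2(\mathsf D_P,\mathsf D''_P)\le J_K(P).$$

**Bin counts.** Given the knots and the cell counts, the simulator's fresh points are uniform within their cells. So $\mathsf D'_P$ is the law of $\Lambda(R_n,Y')$, where $Y'$ consists of the counts of the fresh points and is independent of $R_n$. It follows that
$$H^2(\mathsf D''_P,\mathsf D'_P)\le\mathbb E\,H^2\big(\mathrm{law}(Y\mid R_n),\mathrm{law}(Y')\big).\tag{4}$$

Let $p_j$ be the vector of the $n+1$ spacings of $U_{1j},\dots,U_{nj}$. For each auxiliary point of criterion $j$, record the index of the spacing that contains it. These indices determine $Y$. Given $S_n$, they are independent, and those of criterion $j$ have law $p_j$.

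Consider two arrays of spacings, written as $p_{jq}=|z_{jq}|^2$ and $p'_{jq}=|z'_{jq}|^2$ with unit vectors $z_j,z'_j\in\mathbb C^{n+1}$. The corresponding laws of the counts satisfy
$$H^2\le Kr\sum_{j,q}\big(|z_{jq}|-|z'_{jq}|\big)^2\le Kr\sum_j|z_j-z'_j|^2 .$$

Let $\pi$ be the uniform law on the product of these $m$ spheres. Under $\pi$, the spacings are those of the fresh points. The conditional law of the true spacings given $R_n$ has a density with respect to that spacing law. Composing this density with $z\mapsto(|z_{jq}|^2)_{j,q}$ defines a law $\nu_{R_n}$ on the product of spheres. By (2) and Theorem 1,
$$\mathbb E\,D_{\rm KL}(\nu_{R_n}\|\pi)=D_{\rm KL}(P^n\|Q_n)\le J(P).$$

Couple $\nu_{R_n}$ and $\pi$ optimally. Euclidean distance is at most geodesic distance. So joint convexity of $H^2$ and Lemma 5 with $\kappa=2n$ bound the right side of (4) by
$$Kr\,\mathbb E\,W_2^2(\nu_{R_n},\pi)\le Kr\,J(P)/n .$$

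The triangle inequality now gives the stated bound. Dominated convergence gives $J_K(P)\to0$. On $\mathcal H(1)$ we have $\mathbb Eg_j^2\le2$, so $J_K\le m/K$ and $J\le m/2$ uniformly. ∎

### Proof of Theorem 3.B

Put $\gamma=(1-s)/7$. Use Lemma 7 with $B=\lceil n^\gamma\rceil$, $k=\lceil n^{1/2+\gamma}\rceil$ and $\alpha=\delta^s/4$. Every $P_\sigma$ lies in $\mathcal H(s)$. Moreover,
$$\frac{n\alpha^2}{B^2}\asymp n^{1-s(1+4\gamma)-2\gamma}\ge n^\gamma,\qquad n\delta\to\infty .$$

From the observations $V$ we build a list of candidates for $\sigma$. Enumerate all choices of knots for the first two criteria among the multiples of $n^{-2}$ in $[0,1]$. For each choice, interpolate linearly to get $\hat F_1,\hat F_2$. Compute the statistics $Z_b$ with $\hat F_j(V_{ij})$ in place of $U_{ij}$, and add $(\mathbf 1\{Z_b<0\})_b$ to the list. The list has at most $(n^2+1)^{2K}=2^{o(B)}$ members.

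One choice is obtained by rounding the true knots. For it, $|\hat F_j(V_{ij})-U_{ij}|\le n^{-2}$ for $j=1,2$. Each summand of $Z_b$ is $(4/\delta)$-Lipschitz in the supremum norm, so $Z_b$ changes by at most $4/(n\delta)\to0$. The margin $n\alpha/(64B)$ in Lemma 7(c) tends to infinity. Thus under $\mathsf D_{P_\sigma}$ the list contains $\sigma$ with probability $1-o(1)$, uniformly in $\sigma$.

By Lemma 7(b), $\mathrm{TV}(\mathsf E_{P_\sigma},\mathsf E_{P_0})\le n^{-\gamma}/2$. Therefore
$$2^{-B}\sum_\sigma\mathsf E_{P_\sigma}(\sigma\in\text{list})\le2^{-B}2^{o(B)}+n^{-\gamma}/2\to0 .$$
For some $\sigma$, the event $\{\sigma\in\text{list}\}$ thus has probability $1-o(1)$ under the true law and $o(1)$ under the simulated law. ∎

### Proof of Corollary 4

Take $K=\lceil\rho^{1/3}\rceil$ and $r=\lceil n\rho^{-2/3}\rceil$, so that $Kr/n\le4\rho^{-1/3}$. Let $T'$ run $T$ on the simulator's output. By Theorem 3.A, the risk of $T'$ exceeds the prior-averaged risk of $T$ by at most $(\sqrt m+\sqrt{2m})\rho^{-1/6}$. By (1) and Markov's inequality, the random margins leave the stated neighbourhood with probability at most $m\rho^{-1/3}$. These terms sum to at most $4m\rho^{-1/6}$. ∎

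### Proof of Lemma 6

**Step 1: a cancellation.** We claim that
$$\mathbb E[g_j\mid U_j]=0.\tag{5}$$
Let $\psi$ be smooth with compact support in $(0,1)$. By Cauchy–Schwarz, $\psi(u_j)\partial_jc=\psi(u_j)g_jc$ is integrable. This is also true under the hypothesis of the second example. Integrating by parts along almost every line in direction $j$ gives
$$\mathbb E[\psi(U_j)g_j]=-\mathbb E[\psi'(U_j)]=-\int_0^1\psi'=0,$$
which proves (5).

**Step 2: one cell.** Let $T_1<\dots<T_k$ be the order statistics of $k\ge1$ uniform points in $(a,b)$. Put $G(t,t')=(\min(t,t')-a)(b-\max(t,t'))$. We claim that every square-integrable $f$ that is locally $W^{1,2}$ on the open simplex satisfies
$$\mathrm{Ent}(f^2)\le\frac4k\,\mathbb E\sum_{p,q}G(T_p,T_q)\,\partial_pf\,\partial_qf.\tag{6}$$
We may assume that the right side is finite. Both sides are invariant under affine rescaling, so take $(a,b)=(0,1)$.

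Write $T_p=|z_1|^2+\dots+|z_p|^2$, with $z$ uniform on the unit sphere of $\mathbb C^{k+1}$. Let $\Pi_p$ be the projection onto the first $p$ coordinates. The spherical gradient of $T_p$ is $2(\Pi_pz-T_pz)$, so
$$\langle\nabla T_p,\nabla T_q\rangle=4\big(\min(T_p,T_q)-T_pT_q\big)=4G(T_p,T_q).$$
The map $z\mapsto T$ is a submersion outside the set where some $z_p$ vanishes. Hence $f\circ T$ is in $W^{1,2}$ off that set. The set is a finite union of submanifolds of codimension two, so it is removable for $W^{1,2}$. Lemma 5 with $\kappa=2k$ gives (6).

**Step 3: all cells.** The joint density of items and anchors is $L=\prod_{i\le n}c(x_i,u_i)$. Fix the labels, and let $\mathbb E_0$ denote Lebesgue expectation over all scores and anchors. Let $\mathcal G$ record the order and the cell memberships of the $M$ points of each criterion.

After the replacement, the joint density is $\mathbb E_0[L\mid\mathcal G]$, as in Hoeffding's formula for rank probabilities [8]. Discarding the anchors cannot increase divergence, so
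$$D_{\rm KL}(P^n\|Q)\le\int\mathbb E_0\big[\mathrm{Ent}_0(L\mid\mathcal G)\big]\,d\mu^n .$$

Given $\mathcal G$, Lebesgue measure is a product of order-statistic laws, one for each criterion and nonempty cell. Use tensorization, and apply (6) to $f=\sqrt L$. The derivative of $\sqrt L$ in an anchor is zero. Its derivative in $u_{ij}$ is $\frac12g_{ij}\sqrt L$, where $g_{ij}=g_j(x_i,u_i)$. Hence
$$D_{\rm KL}(P^n\|Q)\le\sum_j\sum_{C\in\mathcal C_j}\mathbb E\Big[\frac1{k_{jC}}\sum_{i,l:\ U_{ij},U_{lj}\in C}G_C(U_{ij},U_{lj})\,g_{ij}\,g_{lj}\Big].$$
Here the expectation is under the true law, $G_C$ is the kernel $G$ for the cell $C$, and $k_{jC}$ counts all points of criterion $j$ in $C$. Empty cells contribute zero. Every term is integrable, since $G_C(t,t')^2\le t(1-t)\,t'(1-t')$ and $J(P)<\infty$.

Condition on all scores and anchors of criterion $j$. This fixes $k_{jC}$ and the values of $G_C$. The variables $g_{1j},\dots,g_{nj}$ remain independent, and by (5) they have mean zero. So all terms with $i\ne l$ vanish.

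For a diagonal term, condition instead on item $i$, with $U_{ij}\in C=(a,b)$. Then $k_{jC}-1$ is $\mathrm{Binomial}(M-1,b-a)$, and
$$\mathbb E\Big[\frac1{k_{jC}}\,\Big|\,X_i,U_i\Big]=\frac{1-(1-(b-a))^M}{M(b-a)}\le\frac1{M(b-a)}.$$
Summing the $n$ diagonal terms proves the lemma. ∎

### Proof of Lemma 7

**(a)** Each $\phi_b$ consists of $k$ full periods, so it is continuous and integrates to zero. Both $\phi_b$ and its shift by $\delta$ are supported inside the block $((b-1)/B,\,b/B)$. The cosine also integrates to zero. Thus $c_\sigma\ge1/2$, and all margins are uniform.

Since $\delta\le1/8$, we have $\|\nabla c_\sigma\|_1\le\alpha(\pi/\delta+2\pi)\le4\alpha/\delta$ almost everywhere. This gives $J\le\frac14\cdot2\cdot(4\alpha/\delta)^2=8\alpha^2/\delta^2$. For $d=\|u-u'\|_\infty$, it also gives
$$|c_\sigma(u)-c_\sigma(u')|\le\min\{2\alpha,\ 4\alpha d/\delta\}\le4\alpha(d/\delta)^s .$$

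**(b)** Let $\tau$ be the increasing piecewise linear bijection of $[0,1]$ that fixes the block endpoints, equals $t-\sigma_b\delta$ on the support of $\phi_b(\cdot-\sigma_b\delta)$, and interpolates linearly elsewhere. Its slopes belong to $\{1,\ \frac{2k}{2k+1},\ \frac{4k}{4k-1}\}$, so $|\tau'-1|\le1/(2k)$. Also $c_\sigma(u)=c_0(\tau(u_1),u_2,\dots,u_m)$.

If $U\sim P_0$, then $(\tau^{-1}(U_1),U_2,\dots,U_m)$ has density $\tau'(u_1)c_\sigma(u)$. Samples from this density have the same rank law as samples from $P_0$. Since $P_\sigma$ has uniform margins, the squared Hellinger distance between this density and $c_\sigma$ is
$$\int_0^1(\sqrt{\tau'}-1)^2\le\frac1{4k^2}.$$
Subadditivity over $N$ items and data processing give the claim.

**(c)** We have $\mathbb EZ_b=\frac{n\alpha}2\int\phi_b(t)\phi_b(t-\sigma_b\delta)\,dt$. The integral equals $k\delta$ if $\sigma_b=0$, and $-(2k-1)\delta/2$ if $\sigma_b=1$. Since $k\delta=1/(8B)$, it follows that $(-1)^{\sigma_b}\mathbb EZ_b\ge n\alpha/(32B)$.

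Also $\mathrm{Var}(Z_b)\le n\int\phi_b^2=n/(8B)$. By Chebyshev's inequality, a deviation of $n\alpha/(64B)$ has probability at most $512B/(n\alpha^2)$. A union bound over $b$ completes the proof. ∎
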